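# Open Layers Give Away Closed Ones: Query-Free Recovery of Depth-Scaled Semi-open Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

A vendor who deploys a language model on a customer's hardware can often secure only part of it. Semi-open deployment closes some layers, publishes the rest, and relies on the closed layers being hard to recover. We prove that, for a standard class of trained deep networks, the published layers suffice to rebuild the closed ones.

The class consists of residual networks with $L$ layers of $M$ bounded analytic units, scaled by $1/(LM)$ and trained from a bounded i.i.d. initialization. It includes pre-norm softmax transformers with parallel blocks. Training may be a fixed number of steps of an analytic optimizer such as SGD, or any number of steps of projected noisy SGD with fixed step size and noise level. The data may be chosen adaptively, provided loss gradients are bounded.

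We introduce **DEXA**, a polynomial-time attack that uses no queries, no data and no fine-tuning. For every set of open layers, its expected worst-input error is at most $Ce^{-c\kappa}$, where the *exposure degree* $\kappa$ is an explicit function of that set, $L$ and $M$. For one feed-forward architecture in the class, we prove a matching lower bound $e^{-O(\kappa+1)}$ for every nonempty closed set and every query-free attack. In particular, opening any fixed fraction of the layers, in any positions, allows recovery with error $O((LM)^{-\gamma}+e^{-\gamma L})$ for some $\gamma>0$. The constants depend on the unit and the optimizer and can be very poor, so the results are asymptotic.

## 1 Introduction

Hospitals, banks and public agencies often want to run and fine-tune a large language model (LLM) on their own machines, while the vendor wants to keep the model from being copied. Trusted hardware can protect weights, but it has little memory. A *semi-open* model is the resulting compromise: a few layers stay in secure memory and the others are handed to the user.

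Each layer that is opened improves customization and may weaken protection. Huang et al. (2024) posed the basic design problem, which is to find the smallest closed set that resists recovery about as well as closing everything. They reported that closing one or two bottom layers defeats several fine-tuning attacks. They supported this with a theorem on infinitely deep attention networks, which states that a random replacement for a layer below some transition depth collapses the output.

That theorem concerns one kind of replacement, and it treats the victim's weights as an arbitrary bounded sequence. Real weights come from a training run in which all layers see the same data and the same loss. The open layers may therefore carry information about the closed ones before the attacker makes a single query.

In this paper, we determine how much they carry under the mean-field depth scaling (Lu et al., 2020; Chizat, 2025). Collect the activations and backward vectors that one layer sees during all of training. From each layer to the next, this history changes by one fixed analytic rule, up to sampling noise. The functions computed by the trained layers are therefore noisy samples of an analytic sequence, and such a sequence can be continued from any sufficiently informative part of it. Our contributions, for the networks and training rules of Section 4.1, are the following.

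- We prove that trained layers are analytic in depth up to sampling noise, at every finite depth and width. The constants do not depend on the data or the batch size. For projected noisy SGD they do not depend on the length of training either. (see Section 4.1)
- We introduce DEXA, which replaces each closed layer by a signed combination of open layers. Its expected error is at most $Ce^{-c\kappa}$ for every open set. (see Section 4.2)
- We show that this rate is optimal over the class, up to the constants, for every nonempty closed set. The lower bound also quantifies how much queries can help. (see Section 4.3)
- We answer the design problem for these networks: as they grow deep, resilience requires closing all but a vanishing fraction of the layers. Moving a block of open layers up or down leaves $\kappa$ unchanged. (see Section 5)

## 2 Related Works

**Semi-open Models.** Earlier schemes close the top of the network (Mo et al., 2020; Shen et al., 2023). Zanella-Béguelin et al. (2021) extract a private head placed on a public encoder. Huang et al. (2024) close the bottom and choose the number of closed layers with a fine-tuning-free score. Our exposure degree plays the role of that score and comes with upper and lower bounds.

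**Model Recovery Attacks.** Extraction has been studied for prediction APIs (Tramèr et al., 2016), output layers (Carlini et al., 2024), attention heads (Bhattamishra et al., 2026), whole blocks (Zheng et al., 2026) and multilayer transformers (arXiv:2612.30743). All of these attacks query the victim. Predicting the weights of one layer from other layers has been tried empirically (Yang et al., 2025; Wietrzykowski, 2026). We combine the *functions* computed by the layers, so units in different layers need not be aligned.

**Trained Networks at Large Depth.** Lu et al. (2020) and Ding et al. (2022) study the mean-field limit of deep residual networks. Chizat (2025), whose architecture we adopt, proves the rate $O(1/L+1/\sqrt{LM})$ over a fixed training horizon and shows that the limit is Lipschitz in depth. Gibson and Reisinger (2026) treat transformers trained with AdamW. Marion et al. (2024) show that gradient flow preserves a neural ODE structure present at initialization. Lipschitz regularity lets one fill short gaps between open layers, but it does not determine a closed block of fixed relative length.

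The closest idea is due to Owhadi (2020). For blocks that are linear in their weights, he shows that minimizers of a ridge-regularized loss follow an autonomous Hamiltonian system in depth. They are therefore determined by the training inputs and an initial momentum. We treat nonlinear blocks and the actual iterates of training, and our attacker knows nothing about the training set.

**Extrapolation.** The stability of analytic continuation is studied by Demanet and Townsend (2019) and Trefethen (2020). We choose coefficients by the optimal recovery principle of Donoho (1994). Our use of Cauchy estimates on shrinking domains follows backward error analysis (Hairer et al., 2006).

## 3 Preliminaries

### 3.1 Security Threat: Query-Free Recovery

**Semi-open Networks.** An input $x\in\mathbb R^D$ holds the embeddings of all tokens of a prompt. A *unit* is a map $\varphi(x;\theta)\in\mathbb R^D$ with state $\theta\in\mathbb R^q$. The state contains the unit's weights and possibly optimizer buffers, which $\varphi$ ignores. With $h=1/L$, the network computes $f(x)=X_L$, where

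$$X_0=x,\qquad X_\ell=X_{\ell-1}+hF_\ell(X_{\ell-1}),\qquad F_\ell(x)=\frac1M\sum_{i=1}^M\varphi(x;\theta_{\ell i}).\tag{1}$$

The factor $1/L$ is also the depth scaling that Dey et al. (2025) recommend for LLMs. The vendor closes a set $I\subseteq[L]=\{1,\dots,L\}$ and opens $S=[L]\setminus I$. The embedding and the output head are open.

**Recovery Attack.** A *query-free attack* sees the weights of the layers in $S$ and outputs a function $\hat f$. Its error is $\|\hat f-f\|_\infty=\sup_{x\in\mathbb R^D}|\hat f(x)-f(x)|$, where $|\cdot|$ is the Euclidean norm. Rate limits, query monitoring and output noise have no effect on such an attack.

### 3.2 Problem Formulation

Huang et al. (2024) define the recovery ratio $R(I)$ as the mean test score of $\hat f$ divided by that of $f$. They look for a small $I$ with $R(I)\le(1+\varepsilon)R([L])$. If the score is 1-Lipschitz in the output and the victim's mean score is at least $s_0>0$, then $R(I)\ge1-\mathbb E\|\hat f-f\|_\infty/s_0$. A closed set can thus be protective only if it forces a large error, and we ask:

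*Given the open set $S$, how small an error can a query-free attack achieve?*

The answer is expressed by the **Exposure Degree**

$$\kappa=\min\Big\{k\ge0:\ M\sum_{\ell\in S}p(\ell/L)^2\le1\ \text{ for some monic real polynomial $p$ of degree }k\Big\}.\tag{2}$$

Informally, each open layer gives one measurement with noise $M^{-1/2}$, and $\kappa$ counts the zeros that a polynomial needs in order to hide in this noise. It can be computed by least squares, and $\kappa\le|S|$. Projecting the complex roots of $p$ onto $[0,1]$ does not increase $|p|$ on $[0,1]$, so we may take all roots to lie there.

## 4 Methodology

We first describe the structure that training creates across layers. We then turn it into an attack and show that the attack is optimal.

### 4.1 Trained Layers Are Analytic in Depth

**Model Overview.** Let $\mathbb B_R$ be the closed ball of radius $R$ in $\mathbb R^q$. For a real set $K$, let $K_r$ be the set of complex points at distance less than $r$ from $K$.

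**Assumption 1.** For every $R$ there is $r>0$ such that $\varphi$ extends to a bounded holomorphic map on $(\mathbb R^D)_r\times(\mathbb B_R)_r$.

For example, a unit may apply RMSNorm or LayerNorm and then add the outputs of one softmax attention head and a fixed number of GELU or SwiGLU neurons (Lemma 6). Then (1) is a transformer with parallel blocks and $M$ heads per layer.

**Training.** The initial states $\theta^0_{\ell i}$ are i.i.d. with a compactly supported law $\mu_0$. At each step $t=0,\dots,T-1$, the vendor picks $N$ inputs $X_{0,b}$ and $N$ output gradients $P_{L,b}$ with $|P_{L,b}|\le1$. This batch may depend in any measurable way on the past and on the vendor's own coins. Backpropagation gives

$$P_{\ell-1,b}=P_{\ell,b}+h\,DF_\ell(X_{\ell-1,b})^\top P_{\ell,b},\qquad g_{\ell i}=\frac1N\sum_{b}D_\theta\varphi(X_{\ell-1,b};\theta_{\ell i})^\top P_{\ell,b}.\tag{3}$$

If the $P_{L,b}$ are the gradients of a loss, then $g_{\ell i}$ is $LM$ times the usual gradient of the batch loss. All units are updated by one of the following rules.

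- **(D)** $\theta\leftarrow U_t(\theta,g)$, where each $U_t:\mathbb R^{2q}\to\mathbb R^q$ is real-analytic.
- **(N)** $\theta\leftarrow\Gamma(U(\theta,g)+\sigma\xi)$, where $U$ is real-analytic, $\sigma>0$, and $\Gamma$ is a measurable map with bounded range. The noise $\xi\sim\mathcal N(0,I_q)$ is fresh for each unit and step.

Rule (D) covers SGD with momentum and weight decay. It also covers AdamW with $\epsilon$ under the square root: store the denominator $u$ and update it by $u\leftarrow(\beta_tu^2+(1-\beta_t)(g^2+\epsilon))^{1/2}$, where $\beta_t\in[0,1)$. Rule (N) covers projected noisy SGD.

**Constants.** Constants may depend on $\varphi$, $\mu_0$ and the update rule. Under (D) they may depend on $T$, and under (N) they do not. They never depend on $L$, $M$, $N$, $S$ or the batches.

From now on $F_\ell$ denotes a trained layer, and $\Delta a_\ell=a_{\ell+1}-a_\ell$.

**Theorem 1.** *Under Assumption 1 and rule (D) or (N), there are constants $B,C,\Lambda_0\ge1$ with the following property. For all $L$, $M$ and every way of choosing batches, there are random $B$-Lipschitz maps $\bar F_1,\dots,\bar F_L$ such that:*

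*(1) For all $x$, all $k\ge0$ and all $\ell\le L-k$, we have $|\Delta^k\bar F_\ell(x)|\le B\,k!\,(\Lambda_0/L)^k$.*

*(2) For every fixed $w\in\mathbb R^L$,*
$$\mathbb E\sup\Big|\sum_\ell w_\ell\,(F_\ell-\bar F_\ell)(x_\ell)\Big|\le\frac{C|w|}{\sqrt M},$$
*where the supremum is over all sequences in $\mathbb R^D$ with $|x_{\ell+1}-x_\ell|\le B/L$.*

**Remark 1:** Appendix A contains the proof. Part (1) is the discrete form of the derivative bounds that characterize analytic functions of $\ell/L$. Part (2) says that the residuals cancel as independent noise would, although training makes them dependent.

**Remark 2:** There is no discretization error of order $1/L$. This matters because extrapolation amplifies errors, and it is the reason that depth logarithmic in the inverse error suffices in Corollary 1.

### 4.2 DEXA: Depth EXtrapolation Attack

For $\Lambda\ge1$, let $\mathcal A_\Lambda$ be the symmetric polytope of sequences $a\in\mathbb R^L$ with $|\Delta^ka_\ell|\le k!(\Lambda/L)^k$ for all $k\ge0$ and $\ell\le L-k$. For each closed layer $\ell$, DEXA solves

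$$w^{(\ell)}\in\arg\min_{w\in\mathbb R^S}\Big\{\max_{a\in\mathcal A_\Lambda}\Big(a_\ell-\sum_{j\in S}w_ja_j\Big)+\frac{|w|}{\sqrt M}\Big\}.\tag{4}$$

It keeps the open layers and replaces each closed layer by

$$\hat F_\ell=\sum_{j\in S}w^{(\ell)}_jF_j .$$

For a transformer, $\hat F_\ell$ is an ordinary wider block. It consists of copies of the open heads and neurons with rescaled output weights.

By linear programming duality, (4) is a second-order cone program with $O(L^2)$ variables. It can be solved to additive accuracy $\eta$ in time polynomial in $L$, $\log M$ and $\log(1/\eta)$, and this adds $O(\eta)$ to the error below. The coefficients depend only on $L$, $M$, $S$ and $\Lambda$, so they can be computed before the victim is trained.

**Theorem 2.** *Under Assumption 1 and rule (D) or (N), let $\Lambda\ge\Lambda_0$ and $J=\lceil8\Lambda\rceil$. For all $L$, $M$, every open set $S$ and every way of choosing batches, the output of DEXA satisfies*
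$$\mathbb E\|\hat f-f\|_\infty\le CJ\,2^{-\kappa/(J7^J)}.$$
*In particular, for $\Lambda=\Lambda_0$ the expected error is at most $Ce^{-c\kappa}$ for constants $C,c>0$.*

**Remark 3:** Appendix B contains the proof. An attacker who does not know $\Lambda_0$ can take $\Lambda=\lceil\log\log\kappa\rceil$, and the error still tends to zero as $\kappa\to\infty$.

**Remark 4:** The batches are arbitrary and adaptive. Even a vendor who knows the attack cannot defeat it by choosing the data or a loss with bounded gradients.

### 4.3 Optimality of the Exposure Degree

For the lower bound we also allow queries. A *query* returns the exact output of any block of consecutive layers on an input of the attacker's choice.

**Theorem 3.** *There are a feed-forward unit on $\mathbb R^2$ satisfying Assumption 1, a compactly supported law $\mu_0$ and a constant $C$ such that the following holds for one step of SGD. Let $L$ and $M$ be arbitrary, let $I\neq\emptyset$, and let $0\le Q<|I|$. For every randomized attack that sees the open weights and makes $Q$ adaptive queries, there is a batch for which, with probability at least $1/3$,*
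$$\|\hat f-f\|_\infty\ge C^{-(\kappa+Q+1)}\,(|I|/L)^{2Q}.$$

**Remark 5:** Appendix C contains the proof, which does not restrict the attacker's running time. Take $Q=0$. For this architecture and every nonempty closed set, the best expected error that can be guaranteed over all batches lies between $c\,e^{-C\kappa}$ and $Ce^{-c\kappa}$.

## 5 Analysis of the Customizability-Resilience Trade-off

### 5.1 Size and Placement of the Open Set

**Proposition 1.** *We always have $\kappa\le\lceil\log_4(LM)\rceil$. If $|S|=m\ge1$, then*
$$\kappa\ge\min\Big\{m,\ \frac{\log(Mm/2)}{2\log(16L/m)}\Big\}.$$
*If the $m$ open layers are consecutive, then*
$$\kappa\le\min\Big\{m,\ \Big\lceil\frac{\log(Mm)}{2\log(2L/m)}\Big\rceil\Big\}.$$

Appendix D proves this proposition and the next corollary.

**Corollary 1.** *In the setting of Theorem 2 with $\Lambda=\Lambda_0$, let $\mathrm{err}$ be the expected error of DEXA.*

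*(1) If $|S|\ge\beta L$ with $\beta>0$, then $\mathrm{err}\le C'((LM)^{-\gamma}+e^{-\gamma L})$, where $C',\gamma>0$ also depend on $\beta$.*

*(2) If $M\ge2(16L)^{2|S|}$, then $\mathrm{err}\le Ce^{-c|S|}$.*

*(3) If $\mathrm{err}\ge\eta>0$, then $|S|\le\max\{\kappa_0,\ 16L\,(LM)^{-1/(2\kappa_0+1)}\}$, where $\kappa_0=c^{-1}\log(C/\eta)$.*

**Size.** By part (1), closing the bottom 99% of the layers gives no protection as $L\to\infty$. For a fixed open fraction, error $\eta$ is reached once the depth is of order $\log(1/\eta)$ and the number of units is polynomial in $1/\eta$. By part (3), keeping $R(I)$ bounded away from one forces the open fraction to zero.

**Placement.** Translating or reflecting $S$ does not change $\kappa$, so neither bound distinguishes the bottom of the network from the top. Spacing does matter. By Proposition 1, a consecutive block minimizes $\kappa+1$ among open sets of its size, up to a constant factor.

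**The Transition.** Fix $M$, open $m$ consecutive layers, and let $L\to\infty$. If $m=L^{1-o(1)}$, then $\kappa\to\infty$ and DEXA recovers every network in the class. If $m\le L^{1-\varepsilon}$ for a fixed $\varepsilon>0$, then $\kappa$ stays bounded. In that case no query-free attack has vanishing error on all the networks of Theorem 3.

### 5.2 Discussions

**Scaling.** In (1), each layer changes the output by $O(1/L)$. The theorem of Huang et al. (2024) uses unscaled residuals, and in the LLMs that they test the first layer has a large effect. Our results contradict neither. They show that protection by bottom layers does not follow from depth and attention alone, and that it disappears under this depth scaling.

**Limitations.** The embedding dimension and the size of a unit are fixed as $L$ and $M$ grow. Our exponent $c$ is exponentially small in $\Lambda_0$, and our bound on $\Lambda_0$ grows quickly with $T$ under (D) and with $1/\sigma$ under (N). We report no experiments and make no claim about current production models. The proofs are written for parallel blocks and do not cover ReLU units or weights that are re-encoded after training. Theorem 3 shows sharpness for the class, and a particular architecture may leak more.

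## 6 Conclusion

In depth-scaled networks with analytic units, the training rules studied here tie the layers together so closely that the open ones can be continued into the closed ones. We gave a query-free attack based on this fact and showed that one number, the exposure degree, governs the optimal worst-case error for every nonempty closed set. The main open question is what survives when a few layers contribute much more than the others.

## A Proof of Theorem 1

We first study one unit, then bound the sampling error, and then build a noise-free reference run that obeys an autonomous recursion in depth.

We use Cauchy's estimate in the following form. A holomorphic map bounded by $B$ on $K_r$ has $j$-th derivative bounded by $C_jB/r^j$ on $K_{r/2}$. The constant $C_j$ depends on neither the norm nor the dimension.

### A.1 Model Overview

Superscripts denote training steps. At step $t$, layer $\ell$ sees $y^t_\ell=(X^t_{\ell-1,b},P^t_{\ell,b})_{b\le N}$, and its units receive the gradient $g(\theta,y^t_\ell)$ given by (3). Its *history* is $Y_\ell=(y^0_\ell,\dots,y^{T-1}_\ell)$. The norm $\|\cdot\|$ of such a tuple is the largest Euclidean norm of its vectors.

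Given a radius $R_t$, let $\lambda_t=\sup\|D_x\varphi(x;\theta)\|$ over real $x$ and $|\theta|\le R_t$. This is finite by Assumption 1. Call a real $y^t$ *admissible* if its backward vectors have norm at most $e^{3\lambda_t}$.

We choose positive radii as follows.

- Under (D), $R_0$ bounds the support of $\mu_0$, and $R_{t+1}$ bounds $|U_t(\theta,g(\theta,y^t))|$ over $|\theta|\le R_t$ and admissible $y^t$.
- Under (N), all $R_t$ equal a common bound on the support of $\mu_0$ and the range of $\Gamma$.

Let $\mathcal Y$ be the convex set of histories whose entries are all admissible. By induction on $t$, the true run satisfies $|\theta^t_{\ell i}|\le R_t$ and $|P^t_{\ell,b}|\le e^{\lambda_t}$. Hence $Y_\ell\in\mathcal Y$ and $\|Y_{\ell+1}-Y_\ell\|\le Ch$.

### A.2 One Unit under a Fixed History

Fix $Y\in\mathcal Y$ and train a single unit with the gradients $g(\theta^t,y^t)$. For $\tau\le t\le T$, define

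$$u_{\tau,t}(\theta,x,Y)=\mathbb E[\varphi(x;\theta^t)\mid\theta^\tau=\theta],\qquad\Phi^t(x,Y)=\int u_{0,t}(\theta,x,Y)\,\mu_0(d\theta).$$

The function $u_{\tau,t}$ depends on $Y$ only through $y^\tau,\dots,y^{t-1}$.

**Lemma 1.** *There are constants $B,r>0$ and $\rho\in(0,1)$ such that each $u_{\tau,t}$ extends holomorphically to $(\mathbb B_{R_\tau})_r\times(\mathbb R^D)_r\times\mathcal Y_r$. On these domains $|u_{\tau,t}|\le B$, and*
$$|u_{\tau',t}(\theta',x,Y)-u_{\tau,t}(\theta,x,Y)|\le B\rho^{t-\tau}\qquad\text{for }\tau'\le\tau\le t.\tag{5}$$

*Proof.* By Assumption 1, $g$ is holomorphic, bounded and Lipschitz on a complex neighborhood of the pairs with $|\theta|\le R_t$ and $y^t$ admissible. The radius and the bounds do not depend on $N$, because $g$ is an average. A real-analytic map extends holomorphically to a neighborhood of any real ball. So the same properties hold for $m_t(\theta,y)=U_t(\theta,g(\theta,y))$ on a smaller neighborhood. Under (N) we read $U_t=U$.

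*Rule (D).* Here $u_{\tau,t}$ is $\varphi$ composed with at most $T$ of the maps $m_t$. For small $r$, a complex trajectory stays within $C^Tr$ of a real one, and so it stays in their domains. This gives the extension and the bound. Take $\rho=1/2$ and multiply $B$ by $2^{T+1}$ to obtain (5).

*Rule (N).* For $m\in\mathbb C^q$, the function
$$\zeta\mapsto(2\pi\sigma^2)^{-q/2}\exp\big(-(\zeta-m)^\top(\zeta-m)/2\sigma^2\big)$$
has integral one over $\mathbb R^q$. As an element of $L^1$, it is holomorphic in $m$ and Lipschitz on bounded sets. Let $K_y(\theta,\cdot)$ be the image under $\Gamma$ of the complex measure with this density, for $m=m_t(\theta,y)$. The recursion $u_{t,t}=\varphi$, $u_{\tau,t}=K_{y^\tau}u_{\tau+1,t}$ defines the holomorphic extension.

For real arguments the means are bounded, so any two of the Gaussians have total variation distance at most some $\rho_0<1$. For complex arguments we can therefore write
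$$K_y(\theta,\cdot)-K_y(\theta',\cdot)=\nu_0+\nu_1 .$$
Both measures have total mass zero. The measure $\nu_0$ is real with variation norm at most $2\rho_0$, and $\nu_1$ has variation norm at most $Cr$.

Write $\operatorname{osc}\psi=\sup_{\theta,\theta'}|\psi(\theta)-\psi(\theta')|$. It follows that $\operatorname{osc}(K_y\psi)\le(\rho_0+Cr)\operatorname{osc}\psi$. Choose $r$ so that $\rho=\rho_0+Cr<1$ and each $K_y(\theta,\cdot)$ has variation norm at most 2. Then $\operatorname{osc}u_{\tau,t}\le C\rho^{t-\tau}$, and
$$|u_{\tau-1,t}(\theta')-u_{\tau,t}(\theta)|\le2\operatorname{osc}u_{\tau,t}.$$
Summing a geometric series gives (5). The case $\tau=t$ of (5) shows that all the functions are uniformly bounded. No constant depends on $T$. ∎

By (5), $\Phi^t$ is within $B\rho^{t-\tau-1}$ of $u_{\tau+1,t}(0,\cdot,\cdot)$, which does not depend on $y^\tau$. Cauchy's estimate then gives, for real $x,\bar x$ and $Y,\bar Y\in\mathcal Y$,

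$$|\Phi^t(x,Y)-\Phi^t(\bar x,\bar Y)|+\|D_x\Phi^t(x,Y)-D_x\Phi^t(\bar x,\bar Y)\|\le C|x-\bar x|+C\sum_{\tau<t}\rho^{t-\tau}\|y^\tau-\bar y^\tau\|.\tag{6}$$

### A.3 Bounds on the Sampling Error

Let $\mathcal V$ be the class of sequences $(\psi_1,\dots,\psi_L)$ of real functions on $\mathbb B_R$ with two properties. Each $\psi_\ell$ has a holomorphic extension bounded by 1 on $(\mathbb B_R)_r$, and $|\psi_{\ell+1}-\psi_\ell|\le h$ on $\mathbb B_R$.

**Lemma 2.** *If the variables $\theta_{\ell i}\in\mathbb B_R$ are independent and $w\in\mathbb R^L$ is fixed, then*
$$\mathbb E\sup_{\psi\in\mathcal V}\Big|\sum_{\ell,i}\frac{w_\ell}{M}\big(\psi_\ell(\theta_{\ell i})-\mathbb E\psi_\ell(\theta_{\ell i})\big)\Big|\le\frac{C(q,R,r)\,|w|}{\sqrt M}.$$

*Proof.* By Hoeffding's inequality, the process is sub-Gaussian with respect to $|w|M^{-1/2}$ times the supremum distance on $[L]\times\mathbb B_R$. Dudley's inequality (van der Vaart and Wellner, 1996, Corollary 2.2.8) bounds the expectation by
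$$\frac{C|w|}{\sqrt M}\int_0^2\sqrt{H(\delta)}\,d\delta,$$
where $H(\delta)$ is the logarithm of the $\delta$-covering number of $\mathcal V$ in the supremum distance.

Functions on $\mathbb B_R$ whose derivatives up to order $\alpha$ are bounded by a constant have log covering number $O(\delta^{-q/\alpha})$ (ibid., Theorem 2.7.1). Cauchy's estimate lets us apply this to each $\psi_\ell$ with $\alpha=2q$. A sequence in $\mathcal V$ is determined within $\delta$ by $O(1/\delta)$ of its members. Thus $H(\delta)=O(\delta^{-3/2})$, and the integral converges. ∎

Let $E^t_\ell=F^t_\ell-\Phi^t(\cdot,Y_\ell)$. Given a constant $C_0$, call a sequence $(x_\ell,v_\ell)$ of pairs of real vectors *slow* if $|v_\ell|\le C_0$ and consecutive terms differ by at most $C_0h$.

**Lemma 3.** *For every $C_0$ there is $C$ such that, for all $t\le T$ and every fixed $w$,*
$$\mathbb E\sup_{\rm slow}\Big(\Big|\sum_\ell w_\ell E^t_\ell(x_\ell)\Big|+\Big|\sum_\ell w_\ell\,DE^t_\ell(x_\ell)^\top v_\ell\Big|\Big)\le\frac{C|w|}{\sqrt M}.$$

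*Proof.* Put $\mu^0_{\ell i}=\mu_0$. For $\tau\ge1$, let $\mu^\tau_{\ell i}$ be the law of $\theta^\tau_{\ell i}$ conditional on everything up to and including the choice of batch $\tau-1$. Under (D) this is a point mass. For each $\tau$, the variables $\theta^\tau_{\ell i}$ are independent under this conditioning, where for $\tau=0$ we condition on nothing.

For $\tau\ge1$, every outcome satisfies
$$\int u_{\tau,t}(\cdot,x,Y_\ell)\,d\mu^\tau_{\ell i}=u_{\tau-1,t}(\theta^{\tau-1}_{\ell i},x,Y_\ell).$$
Telescoping gives
$$E^t_\ell(x)=\sum_{\tau=0}^t\frac1M\sum_i\Big(u_{\tau,t}(\theta^\tau_{\ell i},x,Y_\ell)-\int u_{\tau,t}(\cdot,x,Y_\ell)\,d\mu^\tau_{\ell i}\Big).$$

Term $\tau$ is unchanged if $u_{\tau,t}$ is replaced by $\tilde u=u_{\tau,t}-u_{\tau,t}(0,\cdot,\cdot)$. By (5), this function is holomorphic and bounded by $B\rho^{t-\tau}$. Recall that $\|Y_{\ell+1}-Y_\ell\|\le Ch$. By Cauchy's estimate, for every slow sequence and every unit vector $\omega$, both
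$$\big(\langle\omega,\tilde u(\cdot,x_\ell,Y_\ell)\rangle\big)_\ell\qquad\text{and}\qquad\big(\langle v_\ell,D_x\tilde u(\cdot,x_\ell,Y_\ell)\,\omega\rangle\big)_\ell$$
belong to $C\rho^{t-\tau}\mathcal V$, with $R=R_\tau$.

These sequences are random and depend on later steps, but the class $\mathcal V$ is deterministic. We bound term $\tau$ by the supremum over the class and apply Lemma 2 conditionally. The term contributes at most $C\rho^{t-\tau}|w|/\sqrt M$. Summing over $\tau$ finishes the proof. ∎

### A.4 The Reference Run

Assume that $L$ exceeds a sufficiently large constant $L_0$, so that in particular $h\lambda_t\le1/2$. We define a run that starts from the true values at depth zero, $\bar X^t_{0,b}=X^t_{0,b}$ and $\bar P^t_{0,b}=P^t_{0,b}$. Omitting $b$, it satisfies

$$\bar X^t_\ell=\bar X^t_{\ell-1}+h\Phi^t(\bar X^t_{\ell-1},\bar Y_\ell),\qquad\bar P^t_{\ell-1}=\bar P^t_\ell+hD_x\Phi^t(\bar X^t_{\ell-1},\bar Y_\ell)^\top\bar P^t_\ell,\tag{7}$$

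where $\bar Y_\ell$ is its own history.

This run is well defined by induction on $t$. The map $\Phi^t$ uses only the steps before $t$, and $\|D_x\Phi^t\|\le\lambda_t$ when those steps are admissible. The second equation can therefore be solved for $\bar P^t_\ell$, and
$$|\bar P^t_\ell|\le(1-h\lambda_t)^{-L}e^{\lambda_t}\le e^{3\lambda_t}.$$
So step $t$ is admissible too, and $\bar Y_\ell\in\mathcal Y$.

The next lemma is a propagation-of-chaos estimate in the spirit of Chizat (2025). Since both passes are matched at depth zero, we can apply Grönwall's inequality in depth alone and avoid any growth in $T$.

**Lemma 4.** *For all $\ell$ and $t<T$, we have $\mathbb E\|y^t_\ell-\bar y^t_\ell\|\le C/\sqrt{LM}$.*

*Proof.* Let $d^t_\ell=\max_b(|X^t_{\ell,b}-\bar X^t_{\ell,b}|+|P^t_{\ell,b}-\bar P^t_{\ell,b}|)$, which is bounded. Subtracting (7) from (1) and (3) gives
$$X^t_\ell-\bar X^t_\ell=h\sum_{j\le\ell}E^t_j(X^t_{j-1})+h\sum_{j\le\ell}\big[\Phi^t(X^t_{j-1},Y_j)-\Phi^t(\bar X^t_{j-1},\bar Y_j)\big],$$
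$$\bar P^t_\ell-P^t_\ell=h\sum_{j\le\ell}DE^t_j(X^t_{j-1})^\top P^t_j+h\sum_{j\le\ell}\big[D_x\Phi^t(X^t_{j-1},Y_j)^\top P^t_j-D_x\Phi^t(\bar X^t_{j-1},\bar Y_j)^\top\bar P^t_j\big].$$

The sequences $(X^t_{j-1,b},P^t_{j,b})_j$ are slow. Lemma 3 with $w_j=h\mathbf 1_{j\le\ell}$ bounds the first sums, for all $b$ at once, by a variable with mean at most $C/\sqrt{LM}$. By (6), the second sums are at most
$$Ch\sum_{j\le\ell}\sum_{\tau\le t}\rho^{t-\tau}(d^\tau_{j-1}+d^\tau_j).$$
Hence $\delta_\ell=\max_t\mathbb E\,d^t_\ell$ satisfies $\delta_0=0$ and $\delta_\ell\le C/\sqrt{LM}+Ch\sum_{j\le\ell}\delta_j$. For $L>L_0$ the term $j=\ell$ can be absorbed on the left. The discrete Grönwall inequality gives the claim. ∎

### A.5 Proof of Theorem 1

If $L\le L_0$, take $\bar F_\ell=F_\ell$ and $\Lambda_0\ge2L_0$. Both parts are then immediate. Otherwise take $\bar F_\ell=\Phi^T(\cdot,\bar Y_\ell)$, which is $\lambda_T$-Lipschitz.

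*Part (1).* For histories $Y=(X^t_b,P^t_b)_{t,b}$ and $\tilde Y=(\tilde X^t_b,\tilde P^t_b)_{t,b}$, define
$$G(Y,\tilde Y)=\Big(\Phi^t(X^t_b,Y),\ -D_x\Phi^t(\tilde X^t_b,\tilde Y)^\top\tilde P^t_b\Big)_{t,b}.$$
After decreasing $r$ and increasing $B$, the map $G$ is holomorphic and bounded by $B$ on $\mathcal Y_r\times\mathcal Y_r$. Equation (7) says that

$$\bar Y_{\ell+1}=\bar Y_\ell+hG(\bar Y_\ell,\bar Y_{\ell+1}),\tag{8}$$

with the same map $G$ at every depth.

Fix $x$ and $k\ge1$, and put $\delta=r/(2k)$. We claim that
$$|\Delta^k\bar F_\ell(x)|\le B(2Bh/\delta)^k.$$
If $h\ge\delta/B$, this follows from the trivial bound $2^kB$. Otherwise let $\Psi_0=\Phi^T(x,\cdot)$, and define $\Psi_{j+1}$ on $(\mathcal Y_{r-(j+1)\delta})^{j+2}$, for $j<k$, by
$$\Psi_{j+1}(Z_0,\dots,Z_{j+1})=\Psi_j\big(Z_0+hG(Z_0,Z_1),\dots,Z_j+hG(Z_j,Z_{j+1})\big)-\Psi_j(Z_0,\dots,Z_j).$$
By (8), $\Psi_j(\bar Y_\ell,\dots,\bar Y_{\ell+j})=\Delta^j\bar F_\ell(x)$.

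Keep $\Psi_j$ fixed and replace the displayed factor $h$ by a complex number of modulus less than $\delta/B$. The right side is holomorphic in this number, vanishes at zero, and is bounded by $2\sup|\Psi_j|$. The Schwarz lemma gives $\sup|\Psi_{j+1}|\le(2Bh/\delta)\sup|\Psi_j|$, which proves the claim. Since $k^k\le e^kk!$, part (1) holds for any $\Lambda_0\ge4eB/r$.

*Part (2).* Write
$$F_\ell-\bar F_\ell=E^T_\ell+\big[\Phi^T(\cdot,Y_\ell)-\Phi^T(\cdot,\bar Y_\ell)\big].$$
Lemma 3 handles the first term. By (6) and Lemma 4, the bracket has expected supremum norm at most $C/\sqrt{LM}$. Finally, $\sum_\ell|w_\ell|\le\sqrt L\,|w|$. ∎

## B Proof of Theorem 2

We regard $a\in\mathcal A_\Lambda$ as a function on the grid $\{\ell/L\}$. Note that $|a|\le1$.

### B.1 Propagation of Smallness

**Lemma 5.** *If $a\in\mathcal A_\Lambda$ and $M\sum_{\ell\in S}a_\ell^2\le1$, then $\max_\ell|a_\ell|\le4J\,2^{-\kappa/(J7^J)}$.*

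*Proof.* We may assume $\kappa>J$, since otherwise the bound exceeds 1. Put $k=\lfloor(\kappa-1)/J\rfloor$ and $\delta=1/J$, so that $\Lambda\delta\le1/8$ and $k\le\delta L$. Split $(0,1]$ into $J$ half-open intervals of length $\delta$.

*Step 1: one interval is well observed.* For each interval $H$, let
$$\|\psi\|_H^2=M\sum_{\ell\in S,\ \ell/L\in H}\psi(\ell/L)^2 .$$
Let $m_H$ be the minimum of $\|p\|_H$ over monic $p$ of degree $k$. Choose a minimizer $p_H$ with roots in $[0,1]$, so that $|p_H|\le1$ on $[0,1]$. If $m_H^2\le1/J$ for all $H$, then $\prod_Hp_H$ satisfies the inequality in (2) with degree $Jk<\kappa$. This is impossible, so some $H$ has $m_H>J^{-1/2}$. In particular, this $H$ contains more than $k$ open grid points.

*Step 2: the sequence is small on that interval.* Let $t_1,\dots,t_k$ be the roots of $p_H$. For $j=1,\dots,k$ in turn, let $z_j$ be an unused open grid point of $H$ nearest to $t_j$. Put $\Omega(s)=\prod_j(s-z_j)$. Every open grid point $s\in H$ that was never chosen satisfies $|s-z_j|\le2|s-t_j|$ for all $j$. Hence $\|\Omega\|_H\le2^km_H$.

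Let $W$ be the polynomial of degree less than $k$ that interpolates $a$ at the $z_j$. Lemma 7 gives $|a-W|\le\Lambda^k|\Omega|$ on the grid, so $\|W\|_H\le1+(2\Lambda)^km_H$. By Lemma 8,
$$\sup_H|W|\le\frac{(2\delta)^k\|W\|_H}{m_H}\le\sqrt J\,(2\delta)^k+(4\Lambda\delta)^k.$$
Since $|\Omega|\le\delta^k$ on $H$, we obtain $|a|\le(\sqrt J+2)2^{-k}$ at all grid points of $H$.

*Step 3: smallness spreads.* Suppose that $|a|\le A2^{-n}$ on one interval, where $0\le n\le\delta L$. We show that $|a|\le(A+1)2^{-n'}$ on each adjacent interval, where $n'=\lfloor n/7\rfloor$.

This is trivial if $n'=0$. Otherwise the first interval has at least $\delta L/2\ge n'$ grid points. We can choose $n'$ of them with equal gaps of at least $\delta/(4n')$. On an adjacent interval, the absolute values of their Lagrange basis polynomials sum to at most
$$\sum_{j=0}^{n'-1}\frac{(8n')^{n'-1}}{j!\,(n'-1-j)!}=\frac{(16n')^{n'-1}}{(n'-1)!}\le64^{n'}.$$
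Lemma 7 now gives $|a|\le64^{n'}A2^{-n}+(2\Lambda\delta)^{n'}\le(A+1)2^{-n'}$ there.

Fewer than $J$ such steps reach every interval. Thus $|a|\le2J\,2^{-\lfloor k/7^J\rfloor}$ everywhere. The lemma follows because $\lfloor k/7^J\rfloor\ge\kappa/(J7^J)-1$. ∎

### B.2 Proof of Theorem 2

Let $\epsilon_*$ be the bound in Lemma 5. Sion's theorem (1958) allows the infimum and the supremum of a continuous convex-concave function on a product of convex sets to be exchanged when one of the sets is compact. The value of (4) is therefore
$$\max_{a\in\mathcal A_\Lambda}\ \inf_w\Big(a_\ell-\sum_{j\in S}w_ja_j+\frac{|w|}{\sqrt M}\Big)=\max\Big\{a_\ell:\ a\in\mathcal A_\Lambda,\ M\sum_{j\in S}a_j^2\le1\Big\}\le\epsilon_* .$$
The minimum in (4) is attained, because its objective is continuous and at least $|w|/\sqrt M$.

By Theorem 1(1), the sequence $\langle\omega,\bar F_j(x)\rangle/B$ lies in $\mathcal A_\Lambda$ for every $x$ and every unit vector $\omega$. Combining this with Theorem 1(2) for constant sequences gives
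$$\mathbb E\|\hat F_\ell-\bar F_\ell\|_\infty\le C\epsilon_*\qquad\text{for }\ell\in I.$$

Let $\hat x_\ell$ and $\bar x_\ell$ be the trajectories from $x$ through the recovered network and through the network $\bar f$ with layers $\bar F_\ell$. Then $\hat x_\ell-\bar x_\ell$ is $h$ times a sum over $j\le\ell$, whose terms are
$$\big[F_j(\hat x_{j-1})-F_j(\bar x_{j-1})\big]+(F_j-\bar F_j)(\bar x_{j-1})\quad\text{for }j\in S,$$
$$\big[\bar F_j(\hat x_{j-1})-\bar F_j(\bar x_{j-1})\big]+(\hat F_j-\bar F_j)(\hat x_{j-1})\quad\text{for }j\in I.$$
Each bracket is at most $C|\hat x_{j-1}-\bar x_{j-1}|$. We bound the sum of the remaining open terms by Theorem 1(2), with $w_j=h\mathbf 1_{j\in S,\,j\le\ell}$. Thus $D_\ell=\mathbb E\sup_x|\hat x_\ell-\bar x_\ell|$ satisfies
$$D_\ell\le C\epsilon_*+\frac{C}{\sqrt{LM}}+Ch\sum_{j<\ell}D_j .$$

Grönwall's inequality gives $\mathbb E\|\hat f-\bar f\|_\infty\le C\epsilon_*+C/\sqrt{LM}$. The same argument with no closed layers gives $\mathbb E\|f-\bar f\|_\infty\le C/\sqrt{LM}$. Finally, Proposition 1 implies $(LM)^{-1/2}\le2^{1-\kappa}\le\epsilon_*$. ∎

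## C Proof of Theorem 3

### C.1 Model Overview

Let $\operatorname{sig}(u)=1/(1+e^{-u})$. For $\theta\in\mathbb R$, define
$$\varphi((u,v);\theta)=(1,\ \theta\operatorname{sig}(u)).$$
This unit satisfies Assumption 1. Let $\mu_0$ have density $\cos^2(\pi\theta/2)$ on $[-1,1]$, and use the update $\theta\leftarrow\theta-g$.

Put $k=\kappa+Q$. Then $k<L$, because $\kappa\le|S|$ and $Q<|I|$. For $b=0,\dots,k$, let $c_b=1+b/(k+1)$. We train on the inputs $x_b=(h-\log c_b,\,0)$ with output gradients $(0,-\alpha_b)$.

Write $s=\ell/L$ and $\zeta=e^s$. On input $x_b$, the activation in layer $\ell$ is $\zeta/(\zeta+c_b)$. The second coordinate of the backward vector equals $-\alpha_b$ at every depth. So the training step adds to every weight of layer $\ell$ the number

$$a(s)=\frac1{k+1}\sum_{b=0}^k\alpha_b\,\frac{\zeta}{\zeta+c_b}.\tag{9}$$

### C.2 Updates That the Open Layers Cannot Detect

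Let $p(s)=\prod_{j\le\kappa}(s-t_j)$ satisfy the inequality in (2), with all $t_j\in[0,1]$. Define a polynomial $A$ of degree at most $\kappa$ by
$$A(\zeta)=\begin{cases}e^{-\kappa}\prod_j(\zeta-e^{t_j})&\text{if }LM\ge4\cdot256^k,\\[2pt](LM)^{-1/2}&\text{otherwise.}\end{cases}$$
In the first case, $e^{-\kappa}|p(s)|\le|A(e^s)|\le|p(s)|$ on $[0,1]$. In both cases, $M\sum_{\ell\in S}A(e^{\ell/L})^2\le1$.

For $z\in\mathbb R^{Q+1}$, let $W_z=\sum_{j=0}^Qz_jT_j$, where the $T_j$ are the Chebyshev polynomials of the interval $[1,e]$. Their orthogonality and the bound $|T_j|\le1$ give
$$|z|/\sqrt2\le\max_{[1,e]}|W_z|\le\sqrt{Q+1}\,|z|.$$
For a large absolute constant $C_1$, set
$$a_z(s)=C_1^{-(k+1)}\,\frac{\zeta\,A(\zeta)\,W_z(\zeta)}{\prod_b(\zeta+c_b)}.$$
On $[1,e]$, the factor $\zeta/\prod_b(\zeta+c_b)$ lies between $5^{-k-1}$ and 1.

Since $AW_z$ has degree at most $k$, partial fractions put $a_z$ in the form (9), with
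$$\alpha_b(z)=(k+1)\,C_1^{-(k+1)}\,\frac{A(-c_b)\,W_z(-c_b)}{\prod_{b'\ne b}(c_{b'}-c_b)}.$$
The denominator has modulus $b!(k-b)!/(k+1)^k\ge(2e)^{-k}$. The numerator has modulus at most $C^{k+1}|z|$. We can therefore fix $C_1$ so that, whenever $|z|\le4\sqrt{Q+1}$,

$$|\alpha_b(z)|\le1\qquad\text{and}\qquad M\sum_{\ell\in S}a_z(\ell/L)^2\le10^{-3}.\tag{10}$$

We next show that every unit vector $\omega\in\mathbb R^{Q+1}$ satisfies

$$h\sum_{\ell\in I}a_\omega(\ell/L)^2\ge\eta:=C_2^{-(k+1)}(|I|/L)^{2Q}\tag{11}$$

for an absolute constant $C_2$. Apply Lemma 8 to $W_\omega$ on $[1,e]$, and take logarithms of the roots that it provides. This gives a monic polynomial $p_\omega$ of degree $Q$, with roots in $[0,1]$, such that $|W_\omega(e^s)|\ge4^{-Q}|p_\omega(s)|/\sqrt2$. It remains to bound $h\sum_IA^2p_\omega^2$ from below.

In the first case, Lemma 9 for the set $[L]$ gives $h\sum_{[L]}(p\,p_\omega)^2\ge256^{-k}/2$. Since $|p_\omega|\le1$, the open layers contribute at most $1/(LM)\le256^{-k}/4$. The closed layers thus contribute at least $256^{-k}/4$, and (11) follows.

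In the second case, $hA^2\ge(4\cdot256^k)^{-2}$. Lemma 9 for the set $I$ gives $\sum_Ip_\omega^2\ge\frac12\big(|I|/(16L)\big)^{2Q}$, and (11) follows again.

### C.3 Proof of Theorem 3

In the *real* experiment for $z$, every layer receives the update $a_z$. In the *hybrid* experiment, only the closed layers do.

Suppose $|z|\le4\sqrt{Q+1}$. By (10), the real experiment comes from a valid batch. The square root of the density of $\mu_0$ has a derivative of $L^2$ norm $\pi/2$, so a shift by $a$ moves it by at most $\pi|a|/2$ in $L^2$. This Hellinger distance bounds total variation, and its square is subadditive over independent coordinates. The weights in the two experiments therefore have total variation distance at most $\frac\pi2\sqrt{10^{-3}}<1/20$.

Now draw $z\sim\mathcal N(0,I_{Q+1})$ and run the hybrid experiment. Condition on all initial weights and on the attacker's coins. The open weights are then fixed, and each query reveals at most one linear functional of $z$. After the $Q$ queries, choose a unit vector $\omega$ orthogonal to these functionals. Conditional on the answers and on the component of $z$ orthogonal to $\omega$, the output $\hat f$ is fixed and $\langle z,\omega\rangle$ is standard normal.

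For a function $\psi:\mathbb R^2\to\mathbb R^2$, let $\Theta(\psi)$ be the second coordinate of $\frac1{k+1}\sum_b\alpha_b(\omega)\psi(x_b)$. By (10), $|\Theta(f)-\Theta(\hat f)|\le\|f-\hat f\|_\infty$. By (9),
$$\Theta(f)=h\sum_\ell a_\omega(\ell/L)\,\bar\theta_\ell,$$
where $\bar\theta_\ell$ is the mean weight of layer $\ell$. By (11), this is an affine function of $\langle z,\omega\rangle$ with slope at least $\eta$. The error is therefore at least $\eta/2$ with probability at least $1-1/\sqrt{2\pi}>0.6$.

By Markov's inequality, $|z|>4\sqrt{Q+1}$ has probability at most $1/16$. So some fixed $z$ in the ball gives error at least $\eta/2$ with probability at least $0.6-1/16$ in the hybrid experiment. In the real experiment for this $z$, the probability is at least $0.6-1/16-1/20>1/3$. ∎

## D Technical Lemmas

**Lemma 6.** *Let $\mathrm N$ apply $z\mapsto z/\sqrt{\epsilon+z^\top z/d}$ to each token $z\in\mathbb R^d$, possibly after centering, where $\epsilon>0$. If $\psi$ is real-analytic on $\mathbb R^D\times\mathbb R^q$, then $\varphi(x;\theta)=\psi(\mathrm N(x);\theta)$ satisfies Assumption 1.*

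Softmax heads, with or without causal masks and rotary encodings, are real-analytic. So are GELU and SwiGLU neurons.

*Proof.* Centering is an orthogonal projection, so we may ignore it. If $|\operatorname{Im}z|^2\le d\epsilon/2$, then
$$\operatorname{Re}(\epsilon+z^\top z/d)\ge\epsilon/2+|\operatorname{Re}z|^2/d\ge|z|^2/d.$$
Thus $\mathrm N$ is holomorphic and bounded on a tube around $\mathbb R^D$. By Cauchy's estimate it is Lipschitz on a thinner tube. It therefore maps a sufficiently thin tube into any prescribed complex neighborhood of a fixed real ball. The map $\psi$ has a bounded holomorphic extension to some neighborhood of the product of that ball with $\mathbb B_R$. ∎

**Lemma 7.** *Let $a\in\mathcal A_\Lambda$. Let $W$ have degree less than $k$ and interpolate $a$ at distinct grid points $z_1,\dots,z_k$. Then $|a(s)-W(s)|\le\Lambda^k\prod_j|s-z_j|$ at every grid point $s$.*

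*Proof.* By Newton's remainder formula, it suffices to bound all divided differences $a[s_0,\dots,s_k]$ by $\Lambda^k$, where $s_0<\dots<s_k$ are grid points. For consecutive points the divided difference is $L^k\Delta^ka/k!$, so the bound holds. Otherwise take an unused grid point $s$ between $s_0$ and $s_k$. Then
$$a[s_0,\dots,s_k]=\frac{s-s_0}{s_k-s_0}\,a[s_0,\dots,s_{k-1},s]+\frac{s_k-s}{s_k-s_0}\,a[s,s_1,\dots,s_k].$$
This is a convex combination over two sets of smaller diameter, and induction finishes the proof. ∎

**Lemma 8.** *Let $W$ be a polynomial of degree at most $k$, and let $H$ be a closed interval of length $\delta$. There is a monic $p$ of degree $k$, with roots in $H$, such that $|p(s)|\max_H|W|\le(2\delta)^k|W(s)|$ for all $s\in H$.*

*Proof.* Assume $W\neq0$. For each complex root $\zeta$ of $W$, let $t$ be the nearest point of $H$. For $s,s'\in H$ we have $|s-t|\le\min(\delta,|s-\zeta|)$. Therefore
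$$|s'-\zeta|\,|s-t|\le(\delta+|s-\zeta|)\,|s-t|\le2\delta\,|s-\zeta|.$$
Multiply these inequalities over all roots. Take the points $t$ as the roots of $p$, and add arbitrary roots in $H$ to reach degree $k$. Each added factor is at most $\delta$. ∎

**Lemma 9.** *If $Z\subseteq[L]$ has $m$ elements and $p$ is a monic real polynomial of degree $k<m$, then*
$$\sum_{\ell\in Z}p(\ell/L)^2\ge\frac m2\Big(\frac m{16L}\Big)^{2k}.$$

*Proof.* Let $n=\lfloor m/(k+1)\rfloor\ge m/(2k+2)$. For each $j\le n$, take the elements of $Z$ with ranks $j,j+n,\dots,j+kn$. These $n$ tuples are disjoint. Within a tuple, the grid points satisfy $|s_i-s_{i'}|\ge n|i-i'|/L$. Since $p$ is monic,
$$1=\sum_i\frac{p(s_i)}{\prod_{i'\ne i}(s_i-s_{i'})}\le\frac{(2L/n)^k}{k!}\,\max_i|p(s_i)|.$$
Using $(k+1)^k\le e^kk!$, we obtain $\max_i|p(s_i)|\ge(m/(4eL))^k$. Sum the squares over the tuples, and use $k+1\le2^k$ and $32e^2<256$. ∎

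**Proof of Proposition 1.** The first bound follows by taking $p(s)=(s-\frac12)^k$ in (2). If $\kappa<m$, Lemma 9 gives

$$\frac{Mm}2\Big(\frac m{16L}\Big)^{2\kappa}\le1,\tag{12}$$

which is the second bound. For the third, use $\kappa\le m$ and the polynomial $(s-s_*)^k$, where $s_*$ is the midpoint of the block. On the block, this polynomial has modulus at most $(m/(2L))^k$. ∎

**Proof of Corollary 1.** In part (1), Proposition 1 gives
$$\kappa\ge\min\Big\{\beta L,\ \frac{\log(\beta LM/2)}{2\log(16/\beta)}\Big\}.$$
In part (2), it gives $\kappa=|S|$. Both claims then follow from Theorem 2. In part (3), Theorem 2 gives $\kappa\le\kappa_0$. Either $|S|=\kappa$, or (12) holds with $m=|S|$ and implies $m/L\le16(LM)^{-1/(2\kappa+1)}$. Both bounds are nondecreasing in $\kappa$. ∎
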